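\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\comp}{\mathrm{c}}

\begin{document}

\title{An Elementary Consistency Proof for Different-Feature Selection\\via One-Sided Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Different-feature selection asks which coordinates are responsible for the discrepancy between two sampled distributions.
Hara et al.\ estimate these coordinates from a sparsest $k$-subgraph of a matrix of Kolmogorov--Smirnov statistics, and their main theorem bounds the error probability by three exponential terms.
Its proof relies on the Dvoretzky--Kiefer--Wolfowitz--Massart inequality and on Talagrand's inequality.
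In this paper, we give a short proof that uses neither.
Overestimation matters only where the two distributions agree, and there it is controlled by counting lattice paths.
Underestimation is controlled by an ordinary sum of independent bounded variables.
The resulting bound is the original one with the term containing unspecified constants deleted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given samples from two distributions $p$ and $q$ on $\R^D$, different-feature selection seeks the set $S^*$ of features that must be discarded for the distributions to coincide.
In this paper, we study the probability that a nonparametric estimator misses this set.

\citet{hara2015} cast the task as a sparsest $k$-subgraph problem under a Gaussian model.
\citet{hara2017a} removed the Gaussian assumption and proved asymptotic consistency.
\citet{hara2017b} then weighted the graph by Kolmogorov--Smirnov (KS) statistics of random projections and obtained a finite-sample guarantee, their Theorem~5.
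That theorem is our subject, and we know of no later proof of it.

The existing proof bounds the error of every edge weight in both directions.
For this purpose, it compares empirical and true distribution functions uniformly.
It handles all thresholds by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with its sharp constant \citep{dkw1956,massart1990}, and all projection angles by the inequality of \citet{talagrand1996}.
Both are substantial theorems, and they deliver more than the selection problem needs.

A wrong set can be selected only if the weight of the correct subgraph is overestimated or the weight of a competitor is underestimated.
Each of these events is easy to bound.
On the correct subgraph, the two samples have the same law, so each KS statistic is bounded through the height of a uniformly random lattice path.
For a competitor, we need only a lower bound on a supremum, and one threshold per projection provides it.

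This observation has two consequences.
First, it gives a proof from first principles, consisting of one path reflection, Hoeffding's lemma, and the inequalities of Jensen and Markov.
Second, it strengthens the theorem: two of the three original terms are recovered with the same constants, and the remaining one disappears.

\paragraph{Notation:}
We write $[D]$ for $\{1,\ldots,D\}$, $S^\comp$ for $[D]\setminus S$, and $\bm{x}_S$ for the coordinates of $\bm{x}$ indexed by $S$.
The symbol $\mathbb{I}(\cdot)$ is an indicator.

\section{Preliminaries}
\label{sec:prelim}

For probability measures $\mu$ and $\nu$ on $\R$, the KS statistic is
\begin{align*}
	\KS(\mu,\nu) := \sup_{t\in\R} \bigl| \mu((-\infty,t]) - \nu((-\infty,t]) \bigr| \in [0,1].
\end{align*}
The empirical measure of an i.i.d.\ sample from $\mu$ is denoted by $\hat\mu$.
We do not assume that densities exist, and samples may contain ties.

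\section{Problem Definition}
\label{sec:problem}

We recall the problem and the estimator of \citet{hara2017b}.

\begin{problem}[Different-Feature Selection]
	Let $\{\bm{y}^{(n)}\}_{n=1}^N$ and $\{\bm{z}^{(m)}\}_{m=1}^M$ be independent i.i.d.\ samples from $p$ and $q$.
	Recover the set $S^*\subseteq[D]$, assumed unique, whose complement $T:={S^*}^\comp$ has the following property: $\bm{x}_T$ has the same law under $p$ and $q$, whereas $\bm{x}_{T\cup\{d\}}$ has different laws for each $d\in S^*$.
\end{problem}

The size $k:=|T|$ is given.
We assume $1\le k\le D-1$, and hence $D\ge2$, since otherwise there is only one candidate for $T$.

\subsection{The KS-Matrix}

For $i,j\in[D]$ and $\theta\in[0,\pi]$, put $r_{ij,\theta}(\bm{x}):=x_i\cos\theta+x_j\sin\theta$ if $i\ne j$, and $r_{ii,\theta}(\bm{x}):=x_i$.
Let $K_{ij}(\theta)$ be the KS statistic between the laws of $r_{ij,\theta}$ under $p$ and $q$, and let $\hat K_{ij}(\theta)$ be its counterpart for the empirical measures.
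The KS-matrix and its empirical version are
\begin{align*}
	H_{ij} := \frac1\pi\int_0^\pi K_{ij}(\theta)\,d\theta,
	\qquad
	\hat H_{ij} := \frac1L\sum_{\ell=1}^L \hat K_{ij}(\theta_\ell),
\end{align*}
where $\theta_1,\ldots,\theta_L$ are i.i.d.\ uniform on $[0,\pi]$ and independent of the data.
On the diagonal, the angles have no effect and the entries are the univariate KS statistics.
The lists of angles for different pairs $(i,j)$ may be shared, redrawn, or matched so that $\hat H$ is symmetric.

\subsection{The Estimator}

The estimator $\hat S$ and the margin $\eta$ are defined by
\begin{align*}
	\hat S^\comp \in \mathop{\mathrm{argmin}}_{U\subseteq[D]:\,|U|=k}\ \sum_{i,j\in U}\hat H_{ij},
	\qquad
	\eta := \min_{U\ne T:\,|U|=k}\ \sum_{i,j\in U}H_{ij}-\sum_{i,j\in T}H_{ij},
\end{align*}
with ties in the minimization resolved arbitrarily.
For $i,j\in T$, every projection $r_{ij,\theta}$ has the same law under $p$ and $q$.
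Thus $H_{ij}=0$ for these pairs, and the last sum vanishes.

\section{Theoretical Analysis}
\label{sec:analysis}

As in the original theorem, we take $N=M$; unequal sizes are covered in Corollary~\ref{cor:size}.
The proofs are collected in Appendix~\ref{sec:proof}.

We use one lemma for each direction of error.
Both are bounds on exponential moments, because such bounds pass to averages of arbitrarily dependent variables by convexity.

\begin{lemma}[Overestimation for equal laws]
	\label{lem:over}
	Let $\hat\mu$ and $\hat\mu'$ be the empirical measures of two independent i.i.d.\ samples of size $N$ from the same law on $\R$. Then
	\begin{align*}
		\E\exp\left(\frac{2N}{3}\,\KS(\hat\mu,\hat\mu')^2\right)\le e^2 .
	\end{align*}
\end{lemma}

\begin{lemma}[Underestimation for arbitrary laws]
	\label{lem:under}
	Let $N=M$ and $v:=1/N+1/(2L)$. For all $i,j\in[D]$ and $\lambda>0$,
	\begin{align*}
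		\E\exp\bigl(\lambda(H_{ij}-\hat H_{ij})\bigr)\le\exp(\lambda^2v/4).
	\end{align*}
\end{lemma}

We apply the first lemma to the block $T\times T$ as a whole and the second to individual entries.
This gives the main result.

\begin{theorem}[Consistency of $\hat S$]
	\label{th:main}
	If $N=M$ and $\eta>0$, then
	\begin{align}
		\Pr(\hat S\ne S^*)\le 4D\exp\left(-\frac{\eta^2}{8k^4}N\right)+D(D-1)\exp\left(-\frac{\eta^2}{8k^4}L\right).
		\label{eq:main}
	\end{align}
\end{theorem}

Theorem~5 of \citet{hara2017b} has the same hypotheses.
Its bound is the right-hand side of (\ref{eq:main}) plus the term
\begin{align}
	D(D-1)\exp\bigl(-2C_{\eta/2k^2}N\bigr),
	\label{eq:extra}
\end{align}
where $C_{\eta/2k^2}>0$ depends on constants $A_{ij},B_{ij}$ that are asserted to exist.
Theorem~\ref{th:main} therefore implies that theorem for every choice of these constants.
It also yields explicit sample sizes.

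\begin{corollary}
	\label{cor:size}
	Let $\eta>0$. For arbitrary $N$ and $M$, inequality (\ref{eq:main}) holds with $\min\{N,M\}$ in place of $N$.
	In particular, for $0<\epsilon<1$, we have $\Pr(\hat S\ne S^*)\le\epsilon$ whenever
	\begin{align*}
		\min\{N,M\}\ge\frac{8k^4}{\eta^2}\log\frac{8D}{\epsilon},
		\qquad
		L\ge\frac{8k^4}{\eta^2}\log\frac{2D^2}{\epsilon}.
	\end{align*}
\end{corollary}

\section{Relation to Current Proofs}
\label{sec:relation}

The proof of \citet{hara2017b} uses the DKW inequality on the diagonal, and Talagrand's and Hoeffding's inequalities off the diagonal.
Its Talagrand step also needs an additional ingredient.
Their Lemma~5 states that the uniform empirical error over half-planes is at least $A'\sqrt{\tau/N}+B'\tau/N$ with probability at most $e^{-\tau}$, for all $\tau>0$.
For a law with a density, this error is always at least $1/(2N)$, so the statement fails for small $\tau$.
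The expected supremum has been omitted, and it must be bounded separately, for example by Vapnik--Chervonenkis theory.
Our proof takes no supremum over angles, so this issue does not arise.

Later work on sliced distances suggests another way to obtain two-sided bounds on the entries.
\citet{nadjahi2020} transfer bounds on the expected error from one dimension to averages over projections.
\citet{tran2025} use McDiarmid's and Hoeffding's inequalities to obtain concentration of the sliced Wasserstein distance.
Adapted to the KS-matrix, this route still needs a uniform estimate such as the DKW inequality, together with a martingale concentration inequality.
Even the short proof of the DKW inequality by \citet{reeve2024} requires a reverse martingale, Doob's maximal inequality, and a further analytic lemma.
The one-sided argument dispenses with all of these, because it never bounds the uniform distance between an empirical and a true distribution function.

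The individual devices that we use are classical.
The reflection count in Lemma~\ref{lem:over} is that of \citet{gnedenko1951}.
\citet{wei2012} derive sharper tail bounds from such counts by a much longer analysis, which we do not need.
The use of convexity for averages of dependent variables goes back to \citet{hoeffding1963}.
The deterministic step (\ref{eq:compare}) below is a one-sided form of Theorem~1 of \citet{hara2015}.
Our contribution is the split by direction of error, which makes these devices sufficient and removes the term (\ref{eq:extra}).

\section{Conclusion}
\label{sec:concl}

We proved the consistency theorem for the KS-matrix estimator from two elementary one-sided estimates.
The proof applies to arbitrary distributions and gives a smaller bound with explicit constants.
Like the original theorem, it concerns an exact minimizer with $k$ known, and it makes no claim about greedy approximations.

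\appendix
\section{Proofs of the Theorems}
\label{sec:proof}

\subsection{Preliminaries}

We use Hoeffding's lemma \citep{hoeffding1963}: if $X$ takes values in an interval of length $c$, then
\begin{align}
	\E\, e^{\lambda(X-\E X)}\le e^{\lambda^2c^2/8}\qquad(\lambda\in\R).
	\label{eq:hoeffding}
\end{align}
Indeed, the logarithm of the left-hand side and its first derivative vanish at $\lambda=0$.
Its second derivative is the variance of $X$ under a reweighted law on the same interval, which is at most $c^2/4$.

\subsection{Proofs}

\paragraph{Proof of Lemma~\ref{lem:over}:}
Since $\KS\le1$, we may assume $N\ge4$.
Sort the $2N$ observations, breaking ties uniformly at random.
Starting from $W_0=0$, step up by one for each observation of the first sample and down by one for each observation of the second.
By exchangeability, $(W_s)_{s=0}^{2N}$ is uniform on the $\binom{2N}{N}$ paths ending at $0$.
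The observations in $(-\infty,t]$ form an initial segment of the sorted list, so $N\cdot\KS(\hat\mu,\hat\mu')\le R:=\max_s|W_s|$.

Let $m\in[N]$.
Reflecting a path after its first visit to $m$ maps the paths that visit $m$ injectively to paths ending at $2m$, of which there are $\binom{2N}{N+m}$.
The level $-m$ is symmetric. Hence
\begin{align*}
	\Pr(R\ge m)\le 2\,\frac{\binom{2N}{N+m}}{\binom{2N}{N}}
	=2\prod_{s=1}^m\frac{N-s+1}{N+s}
	\le2\exp\left(-\frac{2m^2}{2N+1}\right),
\end{align*}
where we used $(1-x)/(1+x)\le e^{-2x}$ with $x=(2s-1)/(2N+1)\in(0,1)$.
Because $R$ is an integer between $1$ and $N$, the variable $Y:=2R^2/(2N+1)$ satisfies $\Pr(Y\ge y)\le2e^{-y}$ for all $y>0$.
Therefore
\begin{align*}
	\E\, e^{3Y/4}\le1+\int_0^\infty\frac34e^{3y/4}\cdot2e^{-y}\,dy=7<e^2 .
\end{align*}
Finally, $\frac{2N}{3}\KS(\hat\mu,\hat\mu')^2\le\frac{2R^2}{3N}\le\frac34Y$, since $N\ge4$.
\hfill$\Box$

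\paragraph{Proof of Lemma~\ref{lem:under}:}
Fix the angles, and let $\E'$ denote expectation over the data.
For any thresholds $t_\ell\in\R$ and signs $\sigma_\ell\in\{-1,1\}$, put
\begin{align*}
	f(\bm{x}):=\frac1L\sum_{\ell=1}^L\sigma_\ell\,\mathbb{I}\bigl(r_{ij,\theta_\ell}(\bm{x})\le t_\ell\bigr),
	\qquad
	Z:=\frac1N\sum_{n=1}^Nf(\bm{y}^{(n)})-\frac1M\sum_{m=1}^Mf(\bm{z}^{(m)}).
\end{align*}
By the definition of the KS statistic, $Z\le\hat H_{ij}$, and the supremum of $\E'Z$ over thresholds and signs is $\bar K:=\frac1L\sum_\ell K_{ij}(\theta_\ell)$.
The values of $f$ lie in an interval of length one, so $Z$ is a sum of $2N$ independent terms, each in an interval of length $1/N$.
By (\ref{eq:hoeffding}),
\begin{align*}
	\E' e^{-\lambda\hat H_{ij}}
	\le\inf_{t,\sigma}\E' e^{-\lambda Z}
	\le\inf_{t,\sigma}\exp\left(-\lambda\E'Z+\frac{\lambda^2}{4N}\right)
	=\exp\left(-\lambda\bar K+\frac{\lambda^2}{4N}\right).
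\end{align*}
Now average over the angles.
The variable $\bar K$ has mean $H_{ij}$ and is a sum of $L$ independent terms in $[0,1/L]$.
Thus (\ref{eq:hoeffding}) gives $\E\, e^{-\lambda\bar K}\le\exp(-\lambda H_{ij}+\lambda^2/(8L))$, and the claim follows.
\hfill$\Box$

\paragraph{Proof of Theorem~\ref{th:main}:}
Put $\delta:=\eta/(2k^2)$, $u:=e^{-\delta^2N/2}$, and $w:=e^{-\delta^2L/2}$.
The claimed bound is $4Du+D(D-1)w$, so we may assume $4Du<1$.
Set $a:=\sqrt5\,\delta/2$ and $b:=\sqrt3\,\delta/2$, so that $a+b<2\delta$, and define
\begin{align*}
	X:=\frac1{k^2}\sum_{i,j\in T}\hat H_{ij},
	\qquad
	\Delta_{ij}:=\frac{(H_{ij}-\hat H_{ij})+(H_{ji}-\hat H_{ji})}{2}.
\end{align*}
If $U:=\hat S^\comp$ differs from $T$, then the minimality of $U$ gives
\begin{align}
	2\delta\le\frac1{k^2}\sum_{i,j\in U}H_{ij}
	=\frac1{k^2}\sum_{i,j\in U}\bigl(\hat H_{ij}+\Delta_{ij}\bigr)
	\le X+\max_{i\le j}\Delta_{ij}.
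	\label{eq:compare}
\end{align}
Hence $X\ge b$, or $\Delta_{ij}\ge a$ for some $i\le j$.

The variable $X$ is an average of statistics $\hat K_{ij}(\theta_\ell)$ with $i,j\in T$, and Lemma~\ref{lem:over} applies to each of them conditionally on its angle.
Jensen's inequality gives $\E\, e^{2NX^2/3}\le e^2$, so by Markov's inequality
\begin{align*}
	\Pr(X\ge b)\le e^2e^{-2Nb^2/3}=e^2u .
\end{align*}
Likewise, Lemma~\ref{lem:under} and Jensen's inequality give $\E\, e^{\lambda\Delta_{ij}}\le e^{\lambda^2v/4}$.
Taking $\lambda=2a/v$ and using $v\le\frac54\max\{1/N,\,2/L\}$, we obtain
\begin{align*}
	\Pr(\Delta_{ij}\ge a)\le e^{-a^2/v}\le\max\{u^2,w\}.
\end{align*}
Since $\Delta_{ii}\le0$ for $i\in T$, at most $D(D+1)/2-1\le D(D-1)$ pairs $i\le j$ need to be counted.
The union bound and $4Du<1$ now yield
\begin{align*}
	\Pr(\hat S\ne S^*)\le e^2u+D(D-1)(u^2+w)\le\left(e^2+\frac D4\right)u+D(D-1)w .
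\end{align*}
As $D\ge2$ and $e^2<7.5$, we have $e^2+D/4\le4D$.
\hfill$\Box$

\paragraph{Proof of Corollary~\ref{cor:size}:}
By symmetry, let $N\ge M$.
In the proof of Lemma~\ref{lem:under}, the term $\lambda^2/(4N)$ becomes $\lambda^2(1/N+1/M)/8\le\lambda^2/(4M)$.
Next, the empirical measure of the larger sample is the average of the empirical measures of its $\binom NM$ subsamples of size $M$.
By the triangle inequality, $X$ is at most an average of statistics to which Lemma~\ref{lem:over} applies with sample size $M$.
The proof of Theorem~\ref{th:main} therefore holds with $M$ in place of $N$.
Under the stated conditions, each of the two terms of the bound is at most $\epsilon/2$.
\hfill$\Box$

\end{document}
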